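# BOUNDARY BIAS BEYOND HL-GAUSS: THE EXACT WIDENING EXPONENT, AN OPTIMAL ENCODING, AND THE COST OF ZERO BIAS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Categorical regression in REBEL is biased under symmetric reward noise, and the recommended remedy is to widen the support. We ask how much widening can achieve, for the best possible encoding, when the amplitude of the outliers is unknown. If a saturating encoding with $m$ bins is widened by a factor $k$, the best attainable worst-case bias is $\Theta(k^{-(2m-4)})$. The lower bound holds for every readout of the histogram. A binomial encoding attains it with a tied cross-entropy loss that keeps REBEL's guarantee. HL-Gauss and two-hot lie at the other extreme: for any bin count and any readout, their worst-case bias stays bounded away from zero. An encoding can beat the exponent only by wrapping around, meaning that some combination of its bins is a nonconstant trigonometric polynomial. Wrapping can remove the bias exactly. When a fraction $p$ of the targets are inliers, $\Theta(p^{-1/2})$ bins are necessary and sufficient for this.

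## 1 INTRODUCTION

REBEL (Gao et al., 2024) improves a policy by regressing reward gaps onto differences of policy log-ratios. Anonymous (2026) replaces its squared loss with the tied HL-Gauss cross-entropy and finds that the finite support biases the fit even under symmetric noise, where Huber's loss has no bias. That paper attributes the effect to the location of the clamp rather than to the categorical form, and advises widening the support. It also notes that widening helps only if the new support covers the contamination. We ask whether this weakness belongs to HL-Gauss or to every finite encoding. How fast can widening remove the bias when the outliers are free to move with the boundary?

The answer comes from a dimension count. Huber's loss is unbiased because its score at the prediction $g$ is an odd function of the target about $g$. The scores of a categorical loss all lie in one finite-dimensional space, the span of the bins. Such a space can follow a moving center of symmetry only to a finite order, unless it contains sinusoids. We determine that order.

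**Contributions.**

- *An exact exponent.* No saturating $m$-bin encoding has worst-case bias $o(k^{-(2m-4)})$ under any readout (Theorem 1). The binomial encoding attains this rate (Theorem 3).
- *A floor for the standard encodings.* HL-Gauss and two-hot have exponent zero. Neither an untied head nor a nonlinear decoder changes this (Theorem 2).
- *The cost of zero bias.* Exact unbiasedness requires wrapping and at least $1+\sqrt{1/p-1}$ bins, and $\sqrt{8/p}+6$ bins suffice (Theorems 1 and 4). REBEL's noisy-target bound then has no bias term (Corollary 1).

**Related work.** HL-Gauss is due to Imani & White (2018) and was applied to value learning by Farebrother et al. (2024). Imani et al. (2026) bound its discretization bias by half a bin width when there is no truncation. The closest result is Theorem 6 of Anonymous (2026), which bounds the boundary bias for one encoding and one readout under a given noise law. We optimize over encodings and readouts, uniformly in the noise. Without a restriction to bins, symmetric outliers are handled by residual losses (Huber, 1964), even when inliers are a small minority (d'Orsi et al., 2021). Jiang et al. (2026) give obstructions to pointwise unbiased one-bit compression, whereas our decoder may be any nonlinear function of a mixture. Counting the expectations needed to determine a statistic is a form of elicitation complexity (Frongillo & Kash, 2015).

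The constructions borrow several known ingredients: binomial label distributions (da Costa et al., 2008), one-step estimators (Bickel, 1975), sinusoidal scores (Andrews et al., 1972), and the two-scale additive basis used in nested sensor arrays (Pal & Vaidyanathan, 2010).

## 2 Setup and the worst-case bias

**The REBEL reduction.** Round $t$ draws $(x,y,y')\sim\mathcal D_t=\rho\otimes\pi_t\otimes\mu_t$. The clean gap is $a_t=r(x,y)-r(x,y')$. The prediction is $g_t=f_t(x,y)-f_t(x,y')$, where $f_t=\eta^{-1}\log(\pi_{t+1}/\pi_t)$. Assume that the iterates share a support containing those of $\mu_t$ and of the comparator $\pi^\star$, and that $|f_t-\mathbb E_{\pi_t}f_t|\le A$. For any training loss, Anonymous (2026, Appendices B and G) shows that the expected reward $J$ of the uniform mixture $\bar\pi_T$ satisfies

$$J(\pi^\star)-J(\bar\pi_T)\le\frac{D_0}{\eta T}+\frac{\eta A^2}{2}+\frac1T\sum_{t<T}\sqrt{C_t\,\mathbb E_{\mathcal D_t}(g_t-a_t)^2}.\tag{1}$$

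Here $D_0=\mathbb E_x\mathrm{KL}(\pi^\star\|\pi_0)$ and $C_t=\operatorname{ess\,sup}\pi^\star/\mu_t$. We fix $R>0$ with $|a_t|,|g_t|\le R$.

**Encodings.** An *$m$-bin encoding*, $m\ge2$, is a Lipschitz map $\Gamma$ from $\mathbb R$ to the set $\Delta^m$ of probability vectors with $m$ entries. Let $\mathcal V$ be the linear span of its coordinate functions. It contains the constants.

The encoding *saturates* if $\Gamma(s)$ has a limit as $s\to+\infty$. It *wraps* if $\mathcal V$ contains a nonconstant trigonometric polynomial, with any real frequencies. A saturating encoding cannot wrap.

Two saturating encodings use equal bins on $[-W,W]$. HL-Gauss is the bin law of $\mathcal N(s,\sigma^2)$ truncated to that interval. Two-hot interpolates linearly between adjacent bin centers and clips at the outer ones.

*Widening by $k$* replaces $\Gamma(s)$ with $\Gamma(s/k)$. For HL-Gauss this is the proportional widening of Anonymous (2026).

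**Noise.** Fix $p\in(0,1)$ and $\tau\ge0$. Noise $\xi$ is *admissible* if it is symmetric about zero and $\Pr(|\xi|\le\tau)\ge p$. No moments are assumed. Cross-entropy is linear in its target, so the population risk sees $a+\xi$ only through the mixture

$$\bar q=\mathbb E\,\Gamma\big((a+\xi)/k\big).$$

The *worst-case bias* of the encoding is

$$B_k(\Gamma):=\inf_{\hat a:\Delta^m\to\mathbb R}\ \sup_{|a|\le R,\ \xi\text{ admissible}}|\hat a(\bar q)-a|.$$

The readout $\hat a$ is arbitrary and may depend on $k$.

**Tied losses.** A *prediction map* $P$ is a smooth map from a neighborhood of $0$ to the positive vectors in $\Delta^m$. The tied risk and its best scalar fit are

$$\mathcal L_k(g):=-k^2\sum_i\bar q_i\log P_i(g/k),\qquad g^\star\in\arg\min_{|g|\le R}\mathcal L_k(g).$$

Write $B_k(\Gamma,P)$ for the worst case of $|g^\star-a|$. It is at least $B_k(\Gamma)$. The loss is *matched* if $P=\Gamma$. The HL-Gauss loss of Anonymous (2026) is matched, and that paper's two-hot loss is not.

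We call a tied loss *calibrated* if there are constants $0<\alpha\le\alpha'$ such that, for all large $k$:

1. $\alpha\le\mathcal L_k''\le\alpha'$ on $[-R,R]$, for every $|a|\le R$ and every admissible $\xi$;
2. $g^\star=a$ when $\xi=0$.

Implicit constants may depend on $\Gamma,P,R,p,\tau$, but never on $k$, $a$, or the noise law.

## 3 Widening has a speed limit: lower bounds for every readout

The proofs are in Appendix A. They use only finitely supported noise with an atom at zero, on which both the squared loss and Huber's loss are exactly unbiased.

### 3.1 The exponent $2m-4$

**Theorem 1 (Limit on widening).** *Let $\Gamma$ be an $m$-bin encoding. If $\liminf_{k\to\infty}k^{2m-4}B_k(\Gamma)=0$, then $\Gamma$ wraps and*

$$(m-1)^2\ge 1/p-1.$$

*In particular, every saturating encoding has $B_k(\Gamma)\ge c\,k^{-(2m-4)}$ for some $c>0$ and all large $k$.*

*Proof idea.* If the bias is small, the mixtures generated by two nearby gaps form disjoint convex sets. A separating hyperplane gives a function in $\mathcal V$ that is nearly odd about the gap. In the limit this becomes an identity between formal power series. A total-positivity argument shows that the identity cannot hold to order $2m-2$ unless its leading coefficient solves a constant-coefficient differential equation of order at most $(m-1)^2$. Bounded solutions of such an equation are trigonometric polynomials.

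### 3.2 HL-Gauss and two-hot have exponent zero

**Theorem 2 (A floor for the standard encodings).** *For HL-Gauss with any $(m,W,\sigma)$, and for two-hot with any $(m,W)$,*

$$\liminf_{k\to\infty}B_k(\Gamma)>0.$$

**Remarks.** At every large width, two gaps a fixed distance apart produce exactly the same mixture under suitable symmetric noise. The information is therefore lost in the encoding, before any head is fitted.

For the matched HL-Gauss loss in the configuration of Anonymous (2026), the floor is explicit: $B_k(\Gamma,\Gamma)\ge(1-p)R/2$ for all large $k$ (Appendix A.4). This is consistent with the attenuation observed in that paper, whose widening experiments hold the noise law fixed.

## 4 The limit is attained, and wrapping removes it

The proofs are in Appendix B.

### 4.1 An optimal saturating encoding

Let $\vartheta(s)=1/(1+e^{-s})$ and define

$$\Gamma^{\rm bin}_i(s):=\binom{m-1}{i}\vartheta(s)^i\big(1-\vartheta(s)\big)^{m-1-i},\qquad i=0,\dots,m-1.$$

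Like HL-Gauss, this is a bell-shaped histogram that slides across the bins and saturates at the ends.

**Theorem 3 (The binomial encoding is optimal).** *For every $m\ge3$ and $k\ge\max\{8R/p,\,R+\tau\}$,*

$$B_k(\Gamma^{\rm bin})\le\frac{4R}{p}\Big(\frac Rk\Big)^{2m-4}.$$

*Moreover, some prediction map $P$ gives a calibrated tied loss with $B_k(\Gamma^{\rm bin},P)=O(k^{-(2m-4)})$.*

*Proof idea.* The span of the bins contains $u(s)=\tanh(s/2)$ and its first $m-2$ derivatives. A Taylor expansion of the ideal score $u(s-g)$ would be accurate to order $m-2$. The score only has to be odd about $g$, however, and its shape may vary with $g$. The Padé coefficients of the exponential use this freedom to double the order.

With three bins the readout is

$$\hat a=k\,\frac{\bar q_2-\bar q_0}{\bar q_1},$$

clipped to $[-R,R]$. Division by the middle bin compensates for the saturated targets. Three bins thus achieve worst-case bias $O(k^{-2})$, while no number of HL-Gauss bins achieves $o(1)$.

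### 4.2 The number of bins needed for zero bias

**Theorem 4 (Exact unbiasedness).** *For every $p\in(0,1)$ there is a periodic encoding with at most $\sqrt{8/p}+6$ bins and a calibrated tied loss such that $B_k(\Gamma,P)=0$ for all large $k$. If $p>1/2$, three bins suffice.*

Let $m^\star(p)$ be the fewest bins for which zero bias is possible at all large widths. Theorems 1 and 4 give

$$1+\sqrt{1/p-1}\ \le\ m^\star(p)\ \le\ \sqrt{8/p}+6.$$

*Proof idea.* A Fejér kernel with about $1/p$ frequencies lets the inliers outweigh any symmetric outliers. Storing a sine and a cosine for each frequency would take about $2/p$ bins. If the amplitudes are allowed to vary with the prediction, it is enough to store an additive basis for the frequencies, which has size $O(p^{-1/2})$.

### 4.3 Matched losses

The losses above encode targets and predictions with different maps. When inliers are a majority, requiring the same map still permits an exponent linear in $m$.

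**Proposition 1 (Matched encodings).** *Let $p>1/2$ and $N\ge2$. There is a saturating encoding with at most $3N+4$ bins whose matched loss is calibrated and satisfies $B_k(\Gamma,\Gamma)=O(k^{-(N-1)})$.*

### 4.4 Performance bound

**Corollary 1 (Transfer uniform in the noise).** *Run REBEL with a calibrated tied loss at a large width $k$. Let the noise of each pair be admissible, with a law that may depend on the pair and the round. Put $\varepsilon_t=\mathbb E_{\mathcal D_t}[\mathcal L_k(g_t)-\mathcal L_k(g^\star)]$. Under the hypotheses of (1),*

$$J(\pi^\star)-J(\bar\pi_T)\le\frac{D_0}{\eta T}+\frac{\eta A^2}{2}+\frac1T\sum_{t<T}\sqrt{C_t\Big(\frac{4\varepsilon_t}{\alpha}+2B_k(\Gamma,P)^2\Big)}.$$

*Proof.* As in Corollary F.2 of Anonymous (2026), strong convexity gives $(g-g^\star)^2\le\frac2\alpha[\mathcal L_k(g)-\mathcal L_k(g^\star)]$. Insert $(g-a)^2\le2(g-g^\star)^2+2(g^\star-a)^2$ into (1). □

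The bias term is of constant order for HL-Gauss, of order $k^{-(2m-4)}$ for the loss of Theorem 3, and zero for the loss of Theorem 4.

## 5 Discussion

### 5.1 Practitioner's takeaway

Widening HL-Gauss or two-hot protects only against outliers that the wider support contains. When their amplitude is unknown and a categorical target is wanted, the encoding has to change. The binomial encoding keeps saturation, and at a fixed sufficient width its bias bound falls geometrically with the bin count. A periodic encoding gives up saturation and matches Huber's exact unbiasedness.

### 5.2 Mechanism and open problems

A residual loss moves its clamp with the prediction. A saturating categorical loss can only approximate that motion, and each extra bin buys at most two further orders. The categorical form therefore restricts where a loss can clamp.

Two questions remain. For matched saturating losses and $p>1/2$, we place the optimal exponent only between $\lfloor(m-7)/3\rfloor$ and $2m-4$. The leading constant of $m^\star(p)$ as $p\to0$ lies between $1$ and $\sqrt8$.

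### 5.3 Limitations

The results concern population bias under symmetric noise. Widening also increases the influence of a single outlier, so it has a finite-sample cost that we do not analyze. The lower bounds fix the shape of the encoding while it is widened, and their constants are not explicit. They do not cover a shape redesigned for each $k$. We report no experiments.

## REFERENCES

D. F. Andrews, P. J. Bickel, F. R. Hampel, P. J. Huber, W. H. Rogers, and J. W. Tukey. *Robust Estimates of Location.* Princeton University Press, 1972.

Anonymous. Categorical regression in REBEL: Rate preservation, boundary bias, and no general robustness. Submitted to ICLR 2027, 2026.

P. J. Bickel. One-step Huber estimates in the linear model. *JASA*, 70:428–434, 1975.

J. F. P. da Costa, H. Alonso, and J. S. Cardoso. The unimodal model for the classification of ordinal data. *Neural Networks*, 21:78–91, 2008.

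T. d'Orsi, G. Novikov, and D. Steurer. Consistent regression when oblivious outliers overwhelm. In *ICML*, 2021.

J. Farebrother et al. Stop regressing: Training value functions via classification for scalable deep RL. In *ICML*, 2024.

R. Frongillo and I. A. Kash. On elicitation complexity. In *NeurIPS*, 2015.

Z. Gao et al. REBEL: Reinforcement learning via regressing relative rewards. In *NeurIPS*, 2024.

I. Gessel and G. Viennot. Binomial determinants, paths, and hook length formulae. *Advances in Mathematics*, 58:300–321, 1985.

P. J. Huber. Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 35:73–101, 1964.

E. Imani and M. White. Improving regression performance with distributional losses. In *ICML*, 2018.

E. Imani, K. Luedemann, S. Scholnick-Hughes, E. Elelimy, and M. White. Investigating the histogram loss in regression. *JMLR*, 27, 2026. arXiv:2402.13425.

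T. Jiang, M. Gao, and S. Cai. Exact minimax one-bit unbiased compression: Heavy-tail necessity and finite-randomness approximation, 2026. arXiv:2609.27860.

P. Pal and P. P. Vaidyanathan. Nested arrays: A novel approach to array processing with enhanced degrees of freedom. *IEEE Transactions on Signal Processing*, 58:4167–4181, 2010.

## A LOWER BOUNDS

Let $\mathcal V'=\{u':u\in\mathcal V\}\subset L^\infty(\mathbb R)$. Its dimension is at most $n:=m-1$. Write $\partial$ for the distributional derivative and $\check v(s)=v(-s)$. In this appendix $t$ is a formal variable. For a polynomial $v(t)=\sum_jt^jv_j$ with coefficients in $\mathcal V'$, both $\partial$ and reflection act on the coefficients.

### A.1 From small bias to a formal identity

**Lemma A.1 (Formal symmetry).** *Let $N\ge2$ and suppose that $\liminf_k k^{N-2}B_k(\Gamma)=0$. Then there is a polynomial $v(t)=\sum_jt^jv_j$, with $v_j\in\mathcal V'$ and $v_0\neq0$, such that*

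$$e^{2t\partial}v(t)\equiv\check v(t)\pmod{t^N}.\tag{2}$$

*The function $v_0$ is even. If it is continuous, then*

$$p\,v_0(0)+(1-p)\,v_0(z)\ge0\quad\text{for all }z.\tag{3}$$

*Proof.* **Step 1 (separation).** Work along a sequence with $k^{N-2}B_k(\Gamma)\to0$. Put $h=R/k$, and choose $\delta>2B_k(\Gamma)/k$ with $\delta=o(h^{N-1})$. Eventually $\delta\le h$.

Let $K_b=\{\mathbb E\,\Gamma(b+\zeta)\}$, where $\zeta$ ranges over the finitely supported symmetric laws with $\Pr(\zeta=0)\ge p$. This set is convex, and each $k\zeta$ is admissible. The sets $K_h$ and $K_{h-\delta}$ are disjoint, since a common point would force every readout to err by at least $k\delta/2>B_k(\Gamma)$.

Disjoint convex sets in $\mathbb R^m$ can be properly separated. Hence there is a nonconstant $u\in\mathcal V$ with

$$\mathbb E\,u(h+\zeta)\ge\mathbb E\,u(h-\delta+\zeta')\quad\text{for all such }\zeta,\zeta'.\tag{4}$$

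Scale $u$ so that $w_h:=u'$ has $\|w_h\|_\infty=1$. Along a subsequence, $w_h\to v_0\in\mathcal V'$ in $L^\infty$, and $v_0\ne0$.

**Step 2 (approximate oddness).** Since $u$ is 1-Lipschitz, (4) gives $|\mathbb Eu(h+\zeta)-\mathbb Eu(h+\zeta')|\le\delta$. Let $\zeta_z$ equal $0$ with probability $p$ and each of $\pm z$ with probability $(1-p)/2$. Comparing $\zeta_z$ with $0$ gives

$$|u(h+z)+u(h-z)-2u(h)|\le\frac{2\delta}{1-p}\quad\text{for all }z.$$

The $z$-derivative of the expression inside the absolute value is $w_h(h+\cdot)-w_h(h-\cdot)$. It is therefore $O(\delta)$ when paired with any fixed test function.

Define a linear map on $\mathcal V'$, polynomial in $t$, by

$$M(t)w:=\sum_{j<N}\frac{t^j}{j!}\big(\partial^jw-(-\partial)^j\check w\big).$$

Taylor expansion of the test function shows that $M(h)w_h$ is $O(\delta+h^N)$ against it. All coefficients of $M$ take values in one finite-dimensional space of distributions, on which finitely many test functions define a norm. In that norm,

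$$M(h)w_h=o(h^{N-1}).$$

**Step 3 (passing to the limit).** Choose bases and write the Smith normal form $M=U\Sigma F$. Here $\Sigma(t)$ is rectangular diagonal, and $U(t),F(t)$ are polynomial matrices with polynomial inverses. Then $\Sigma(h)F(h)w_h=o(h^{N-1})$.

If a diagonal entry $\Sigma_{ii}$ is not divisible by $t^N$, then $|\Sigma_{ii}(h)|\ge ch^{N-1}$ for small $h$. For each such $i$, the $i$-th coordinate of $F(0)v_0$ must vanish. Thus $\Sigma(t)F(0)v_0\equiv0\pmod{t^N}$.

The polynomial $v(t):=F(t)^{-1}F(0)v_0$ has constant term $v_0$ and satisfies $M(t)v(t)\equiv0\pmod{t^N}$. This says $e^{t\partial}v(t)\equiv e^{-t\partial}\check v(t)$, which is equivalent to (2). The constant term of (2) shows that $v_0$ is even.

**Step 4 (sign).** Take $\zeta=\zeta'=\zeta_z$ in (4) and divide by $\delta$:

$$0\le\frac1\delta\int_{h-\delta}^h\mathbb E\,w_h(s+\zeta_z)\,ds.$$

If $v_0$ is continuous, the right side tends to $\mathbb E\,v_0(\zeta_z)$, which proves (3). □

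### A.2 A long identity forces a differential equation

We use the following fact (Gessel & Viennot, 1985). For strictly increasing sequences of nonnegative integers $(i_e)_{e\le\nu}$ and $(j_l)_{l\le\nu}$, the determinant $\det\big[\binom{i_e}{j_l}\big]$ is positive whenever $j_l\le i_l$ for every $l$.

**Lemma A.2 (Rigidity).** *If (2) holds with $N=2n$ and $v_0\ne0$, then $v_0$ solves a nontrivial homogeneous linear differential equation with constant coefficients, of order at most $n^2$.*

*Proof.* **Step 1 (a balanced initial segment).** Call an index $j<2n$ *new* if $v_j\notin\operatorname{span}(v_0,\dots,v_{j-1})$, and *old* otherwise. Index $0$ is new, and at most $n$ indices are new. So there is a least $\nu\in\{1,\dots,n\}$ such that $\{0,\dots,2\nu-1\}$ contains equally many indices of each kind. List the new ones as $0=j_1<\dots<j_\nu$ and the old ones as $i_1<\dots<i_\nu$. New indices are in the majority in every shorter nonempty initial segment, so $j_l<i_l$ for all $l$.

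**Step 2 (eliminating the reflection).** Write $v_{i_e}=\sum_l\gamma_{el}v_{j_l}$, with $\gamma_{el}=0$ when $j_l>i_e$. With $[t^i]$ denoting coefficient extraction, put

$$Q_l(t):=t^{j_l}+\sum_e\gamma_{el}t^{i_e},\qquad\lambda_e:=[t^{i_e}]-\sum_l\gamma_{el}[t^{j_l}].$$

Then $\lambda_eQ_l=0$ for all $e,l$. Modulo $t^{2\nu}$ we have $v(t)\equiv\sum_lQ_l(t)v_{j_l}$ and $\check v(t)\equiv\sum_lQ_l(t)\check v_{j_l}$. Applying $\lambda_e$ to (2) annihilates the right side and leaves

$$\sum_lH_{el}(2\partial)\,v_{j_l}=0,\qquad H_{el}(x):=\lambda_e\big(e^{xt}Q_l(t)\big).$$

The entries $H_{el}$ are polynomials. Multiplying by the adjugate of $H$ gives $(\det H)(2\partial)\,v_0=0$.

**Step 3 (the determinant is nonzero).** The lowest power in $Q_l$ is $t^{j_l}$, and the highest coefficient read by $\lambda_e$ is that of $t^{i_e}$. Hence $H_{el}=0$ if $i_e<j_l$. Otherwise its leading term is

$$\frac{x^{i_e-j_l}}{(i_e-j_l)!}=\frac{j_l!}{i_e!}\binom{i_e}{j_l}x^{i_e-j_l}.$$

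So $\det H$ has degree at most $\kappa:=\sum_l(i_l-j_l)\le\nu^2\le n^2$. Its coefficient of $x^\kappa$ is $\prod_l(j_l!/i_l!)\cdot\det\big[\binom{i_e}{j_l}\big]$, which is positive. □

### A.3 Proof of Theorem 1

Apply Lemma A.1 with $N=2n=2m-2$, and then Lemma A.2. Distributional solutions of the differential equation are exponential polynomials. Being bounded on $\mathbb R$, $v_0$ is a combination of at most $n^2$ functions $e^{i\omega s}$ with $\omega$ real. It is real and even, and it has a bounded primitive in $\mathcal V$. Therefore

$$v_0(s)=\sum_{l=1}^{L}\gamma_l\cos\omega_ls,\qquad 2L\le n^2,$$

with distinct $\omega_l>0$. Its primitive is a nonconstant trigonometric polynomial, so $\Gamma$ wraps.

Put $\lambda=p\,v_0(0)/(1-p)$. By (3), $v_0+\lambda\ge0$. This function has mean value $\lambda$ over $\mathbb R$, and its product with $\cos\omega_ls$ has mean value $\gamma_l/2$. Thus $|\gamma_l|\le2\lambda$. Since $v_0\ne0$, we get $\lambda>0$, and

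$$\frac{1-p}{p}\,\lambda=v_0(0)=\sum_l\gamma_l\le2L\lambda\le n^2\lambda.$$

Dividing by $\lambda$ completes the proof. □

### A.4 Proof of Theorem 2

Suppose that $\liminf_kB_k(\Gamma)=0$. Apply Lemma A.1 with $N=2$. The coefficient of $t$ in (2) reads $2\partial v_0=\check v_1-v_1$. For both encodings $\mathcal V$ is invariant under reflection, and hence so is $\mathcal V'$. Thus $\partial v_0\in\mathcal V'$. Since $\mathcal V$ contains the constants, $v_0\in\mathcal V$. So there is a nonconstant $u\in\mathcal V$ with $u'\in\mathcal V$. We show that this is impossible.

**Two-hot.** Every element of $\mathcal V$ is bounded, continuous, and piecewise linear. Then $u'$ is both piecewise constant and continuous. So $u$ is affine and bounded, hence constant.

**HL-Gauss.** Rescale so that $\sigma=1$, and let $e_0<\dots<e_m$ be the bin edges. With $\bar\Phi$ the Gaussian tail function, $\mathcal V$ is spanned by $1$ and

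$$G_j(s)=\frac{\bar\Phi(s-e_j)-\bar\Phi(s-e_0)}{\bar\Phi(s-e_m)-\bar\Phi(s-e_0)},\qquad1\le j<m.$$

The expansion $\bar\Phi(x)=(2\pi)^{-1/2}x^{-1}e^{-x^2/2}(1+O(x^{-2}))$ gives, as $s\to\infty$,

$$G_j(s)=c_je^{-\theta_js}\big(1-\theta_j/s+O(s^{-2})\big),$$

where $c_j>0$ and the exponents $\theta_j=e_m-e_j$ are positive and distinct.

Subtract a constant so that $u$ is a combination of the $G_j$, and let $\theta$ be the smallest exponent present. Then

$$e^{\theta s}u(s)=c\big(1-\theta/s+O(s^{-2})\big),\qquad c\neq0.\tag{5}$$

Because $u$ is bounded, $u'\in\mathcal V$ is also a combination of the $G_j$, with no constant term. Integrating its leading term from $s$ to $\infty$ and comparing with (5) shows that this term is $-\theta ce^{-\theta s}$.

It follows that $u'+\theta u$ involves only those $G_j$ with $\theta_j>\theta$. Hence $(e^{\theta s}u)'$ decays exponentially, and $e^{\theta s}u(s)$ converges exponentially fast. This contradicts the $1/s$ term in (5). □

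**The explicit floor.** In the configuration of Anonymous (2026), Corollary A.3 of that paper puts the curvature of $\mathrm{CE}(q,\Gamma(\cdot))$ in $[\alpha_{\rm HL},1.91\alpha_{\rm HL}]$ on a neighborhood of $0$, for every $q$. Take $a=R$ and $b=R/k$, and send outliers of total mass $1-p$ to $\pm\infty$. The mixture tends to $p\,\Gamma(b)+(1-p)q^\infty$, where $q^\infty$ has mass $1/2$ on each end bin.

The two cross-entropies are stationary at $b$ and at $0$, respectively. The limiting minimizer $x$ therefore satisfies $pc_1(x-b)+(1-p)c_2x=0$ for some $c_1,c_2$ in the curvature interval. This gives $k(b-x)\ge(1-p)R/1.91$, so large finite outliers give bias at least $(1-p)R/2$.

## B CONSTRUCTIONS

### B.1 From a score to a tied loss

**Lemma B.1 (Realization).** *Suppose that $\Gamma(0)$ has positive entries. Let $\psi_g(s)=\sum_ic_i(g)\Gamma_i(s)$, with each $c_i$ smooth near $0$. Put*

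$$\chi:=-\partial_g\psi_g\big|_{g=0},\qquad\epsilon_k:=\sup_{|b|\le R/k,\ z\in\mathbb R}|\psi_b(b+z)+\psi_b(b-z)|.$$

*Assume that $\psi_g(g)=0$ near $0$, that $\epsilon_k\to0$, and that $\gamma:=p\chi(0)+(1-p)\inf\chi>0$. Then some prediction map $P$ gives a calibrated loss with $B_k(\Gamma,P)=O(k\epsilon_k)$. If $c_i=(\log\Gamma_i)'$ near $0$, one may take $P=\Gamma$.*

*Proof.* We have $\chi(0)\ge\gamma>0$. Also $c(0)\ne0$, since otherwise $0=\psi_g(g)=-g\chi(0)+o(g)$. The system

$$P_i'=\varrho\,P_ic_i,\qquad\varrho:=-\frac{\sum_iP_ic_i'}{\sum_iP_ic_i^2},\qquad P(0)=\Gamma(0),$$

therefore has a smooth positive solution near $0$, with $\varrho(0)>0$.

The choice of $\varrho$ makes $\sum_iP_ic_i$ constant, and its initial value is $\psi_0(0)=0$. Hence $\sum_iP_i'=0$, and $P$ is a prediction map. If $c=(\log\Gamma)'$, use $P=\Gamma$ and $\varrho=1$.

Let $S=(a+\xi)/k$ and $\Psi(x)=\mathbb E\,\psi_x(S)$. Then

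$$\mathcal L_k'(g)=-k\,(\varrho\Psi)(g/k),\qquad\mathcal L_k''(g)=-(\varrho\Psi'+\varrho'\Psi)(g/k).$$

The function $\chi$ is bounded and Lipschitz, and $|S|\le(R+\tau)/k$ with probability at least $p$. Uniformly in $a$, $\xi$, and $|x|\le R/k$, it follows that $\Psi'$ is bounded and

$$-\Psi'(x)=\mathbb E\chi(S)+O(1/k)\ge\gamma-O(1/k).$$

Symmetry of $\xi$ gives $|\Psi(a/k)|\le\epsilon_k/2$, so $\Psi\to0$ uniformly on the same range. These estimates prove the curvature bounds.

Strong convexity on $[-R,R]$ now gives $|g^\star-a|\le|\mathcal L_k'(a)|/\alpha=O(k\epsilon_k)$. If $\xi=0$, then $\mathcal L_k'(a)=0$ and $g^\star=a$. □

### B.2 Proof of Theorem 3

**Step 1 (the score).** Let $d=m-2\ge1$ and $u(s)=\tanh(s/2)=2\vartheta(s)-1$. The bins span the polynomials in $u$ of degree at most $d+1$. Since $u'=(1-u^2)/2$, the span contains $u,u',\dots,u^{(d)}$.

Put $w(x)=(x^2-1)^d/(2d)!$ and $\beta_j=(-1)^jw^{(2d-j)}(1)$ for $0\le j\le 2d$. Expanding $w$ about $1$ gives $\beta_j=0$ for $j>d$, and

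$$\beta_j=\frac{(-1)^j}{j!}\prod_{i=0}^{j-1}\frac{2d-2i}{2d-i}\qquad(j\le d).$$

In particular $\beta_0=1$, $\beta_1=-1$, and $|\beta_j|\le1/j!$. Define

$$\phi_g:=\sum_{j=0}^d\beta_jg^ju^{(j)}\in\mathcal V.$$

**Step 2 (approximate oddness).** We use the classical Hermite–Darboux telescoping sum behind the Padé approximants of the exponential. The function

$$H(x)=\sum_{j=0}^{2d}(-1)^jw^{(2d-j)}(x)\,g^ju^{(j)}(z+gx)$$

has derivative $g^{2d+1}w(x)u^{(2d+1)}(z+gx)$. Its value at $1$ is $\phi_g(g+z)$. Since $w$ is even and $u$ is odd, its value at $-1$ is $-\phi_g(g-z)$. Therefore

$$\phi_g(g+z)+\phi_g(g-z)=g^{2d+1}\int_{-1}^1w(x)\,u^{(2d+1)}(z+gx)\,dx.$$

On the strip $|\operatorname{Im}s|\le\pi/2$ we have $|u|\le1$, so Cauchy's estimate gives $|u^{(j)}|\le j!(2/\pi)^j$ on $\mathbb R$. Using $j(2/\pi)^j\le1$, we obtain

$$|\phi_g(g+z)+\phi_g(g-z)|\le2|g|^{2d+1}.\tag{6}$$

**Step 3 (the readout).** Let $S=(a+\xi)/k$. The polynomial $\Psi(x)=\mathbb E\,\phi_x(S)$ is determined by $\bar q$. By the hypothesis on $k$, $\Pr(|S|\le1)\ge p$ and $R/k\le p/8$. Also $u'\ge0$ everywhere and $u'\ge0.39$ on $[-1,1]$. For $|x|\le R/k$,

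$$-\Psi'(x)\ge\mathbb E\,u'(S)-\sum_{j\ge2}j(2/\pi)^j|x|^{j-1}\ge0.39p-|x|\ge p/4.$$

By (6) and symmetry, $|\Psi(a/k)|\le(R/k)^{2d+1}$. Let $\hat a/k$ maximize a primitive of $\Psi$ on $[-R/k,R/k]$. Strong concavity gives

$$|\hat a-a|\le k\cdot\frac4p\Big(\frac Rk\Big)^{2d+1}=\frac{4R}p\Big(\frac Rk\Big)^{2m-4}.$$

**Step 4 (the tied loss).** Set $\psi_g=\phi_g-\phi_g(g)\in\mathcal V$. By (6), $\phi_g(g)=O(g^{2d+1})$. Hence $\epsilon_k=O(k^{-2d-1})$, $\chi=u'$, and $\gamma=p/2$. Apply Lemma B.1. □

### B.3 Proof of Theorem 4

Let $N=\lfloor1/p\rfloor$ and $\nu=\lceil(2p)^{-1/2}\rceil$. Then $p(N+1)>1$ and $N\le2\nu(\nu+1)$. Every $l\in\{1,\dots,N\}$ can be written as $l=i_l+j_l$, with $i_l\in\{-\nu,\dots,\nu\}$ and $j_l\in(2\nu+1)\{0,\dots,\nu\}$. Define

$$\begin{aligned}\psi_g(s)&:=\sum_{l=1}^N\frac1l\Big(1-\frac l{N+1}\Big)\big[\sin(ls-2i_lg)+\sin(ls-2j_lg)\big]\\&\phantom{:}=\sum_{l=1}^N\frac2l\Big(1-\frac l{N+1}\Big)\cos\big((i_l-j_l)g\big)\sin\big(l(s-g)\big).\end{aligned}$$

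The first line depends on $g$ only through the constant function and the sines and cosines of $2\nu$ positive frequencies. Hence $\psi_g(s)=\sum_{i=1}^{4\nu+1}h_i(g)F_i(s)$, with smooth $h_i$ and $2\pi$-periodic trigonometric polynomials $F_i$.

Take $m=4\nu+2\le\sqrt{8/p}+6$. Set $\Gamma_i=1/m+cF_i$ for $i<m$, and $\Gamma_m=1-\sum_{i<m}\Gamma_i$. For small $c>0$ this is a positive encoding whose span contains every $\psi_g$.

The second line shows that $\psi_g$ is exactly odd about $g$, so $\psi_g(g)=0$ and $\epsilon_k=0$. It also gives

$$1+\chi(s)=1+2\sum_{l=1}^N\Big(1-\frac l{N+1}\Big)\cos ls.$$

This is the Fejér kernel, which is nonnegative and equals $N+1$ at zero. Thus $\gamma\ge p(N+1)-1>0$, and Lemma B.1 applies.

If $p>1/2$, use $\Gamma_i(s)=\frac13\big(1+\frac12\cos(s-2\pi i/3)\big)$ for $i=1,2,3$, with $\psi_g(s)=\sin(s-g)$. Then $\epsilon_k=0$ and $\gamma=2p-1$. □

### B.4 Proof of Proposition 1

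**Step 1 (a continuous family).** Let $f(y)=1+\frac12\cos y$ and $\ell=f'/f$. Write $\langle\cdot\rangle$ for the average over one period in $y$. Since $\ell$ is odd,

$$\langle f(s+y)\,\ell(g+y)\rangle=\kappa\sin(s-g),\qquad\kappa:=\tfrac14\langle\sin^2y/f(y)\rangle>0.\tag{7}$$

**Step 2 (quadrature).** Let $\mathcal T$ be the space of functions $q/f^N$, where $q$ is a real trigonometric polynomial of degree at most $N+1$. It has dimension $2N+3$. It contains $1$, $f(s+\cdot)$, $\ell^{(j)}$, and $f(s+\cdot)\ell^{(j)}$ for all $s$ and all $j<N$.

The functions $1,\ell,\dots,\ell^{(N-1)}$ are linearly independent, because they have poles of distinct orders at a complex zero of $f$. Choose $N+1$ real points on which they remain independent.

The functional $\langle\cdot\rangle$ is strictly positive on the nonzero nonnegative elements of $\mathcal T$. It therefore lies in the interior of the cone generated by point evaluations. Subtract a small positive mass at each chosen point, and apply Carathéodory's theorem to the remainder. This gives a quadrature rule, exact on $\mathcal T$, with weights $w_i>0$ at $m\le3N+4$ nodes $y_i$ that include the chosen points.

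Set $\Gamma_i^\circ(s)=w_if(s+y_i)$, and define

$$\Lambda q:=\Big(\sum_iq_i,\ \Big(\sum_iq_i\ell^{(j)}(y_i)\Big)_{j<N}\Big).$$

The map $\Lambda$ is onto $\mathbb R^{N+1}$. Exactness of the rule and (7) give

$$\Lambda w=(1,0),\qquad\Lambda\Gamma^\circ(s)=\big(1,((-\partial)^j\kappa\sin s)_{j<N}\big).$$

**Step 3 (saturation).** Let $\theta:\mathbb R\to[0,1]$ be smooth and even, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. For a large fixed $L$, put

$$u(s)=\kappa\,\theta(s/L)\sin s,\qquad\widetilde\Gamma(s)=\theta(s/L)\Gamma^\circ(s)+\big(1-\theta(s/L)\big)w.$$

By Leibniz's rule, the difference $e(s):=\big(1,((-\partial)^ju(s))_{j<N}\big)-\Lambda\widetilde\Gamma(s)$ is uniformly $O(1/L)$. It vanishes unless $L\le|s|\le2L$.

Fix a right inverse $\Lambda^+$ and set $\Gamma=\widetilde\Gamma+\Lambda^+e$. Its entries sum to one. They are positive for large $L$, because $\widetilde\Gamma_i\ge w_i/2$. So $\Gamma$ is a smooth saturating encoding.

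**Step 4 (the matched score).** Near $0$ we have $(\log\Gamma_i)'(g)=\ell(g+y_i)$. Taylor expansion gives, uniformly in $s$,

$$\psi_g(s)=\sum_i\Gamma_i(s)\,\ell(g+y_i)=\sum_{j<N}\frac{(-g)^j}{j!}u^{(j)}(s)+O(g^N)=u(s-g)+O(g^N).$$

Since $u$ is odd, $\epsilon_k=O(k^{-N})$. Also $\psi_g(g)=\sum_i\Gamma_i'(g)=0$ and $\chi=u'$. Thus $\gamma\ge\kappa(2p-1)-O(1/L)$, which is positive for large $L$. Lemma B.1 applies with $P=\Gamma$. □
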